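# The Price of a Capacity Gap: Minimax Limits of Teacher Guided Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Teacher guided training (TGT) uses a pretrained autoencoder to help distill a large model into a small one. Its guarantees contain three terms: a sampling error $n^{-1/d}$ in the latent dimension $d$, the reconstruction error $\epsilon$, and the Wasserstein error $\eta$ of the generator. We ask whether any method can do better when the student's logits must be $1$-Lipschitz and the teacher's are $(1+\kappa)$-Lipschitz, for a fixed $\kappa\in(0,1]$. The learner receives $n$ real inputs and complete descriptions of the teacher and generator.

With at least three classes, $d\ge3$, and ambient dimension at least $1+\max\{d,\log_2 n\}$, the minimax excess cross-entropy is $\Theta(\min\{\eta,\,n^{-1/d}+\epsilon\})$. Thus none of the three terms can be improved. With at least three classes, we also prove a lower bound of order $n^{-1/(d-1/2)}$ for *every* smooth decoder of rank $d$.

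Two classes behave differently. For $d\ge3$, a reweighted TGT objective replaces $\epsilon$ by $\epsilon^2$. For affine decoders with $d\ge5$, it also replaces $n^{-1/d}$ by $n^{-2/d}$, up to logarithms. We give lower bounds that match these two-class rates up to logarithms when the ambient dimension is large.

## 1 Introduction

Large models are distilled because the deployed model has to be simpler. A simpler student cannot agree with its teacher everywhere, so it must decide where to disagree. That decision depends on the data distribution, which querying the teacher does not reveal.

Zaheer et al. (2022) proposed teacher guided training to reduce the amount of real data needed. TGT searches the latent space of an autoencoder for new inputs and has the teacher label them. For Lipschitz models, their Theorem 3.1 bounds the generalization gap by $O(n^{-1/d}+\epsilon)$, apart from a term for the teacher's own error. Their Theorem 3.2, for generated inputs, replaces $\epsilon$ by a Wasserstein distance.

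These bounds look as though they should be loose. They follow from uniform convergence, which ignores both the curvature of the loss and the fact that the teacher is available everywhere. Well-specified Lipschitz regression attains the faster rate $n^{-2/(d+2)}$ from noisy labels alone. In optimal transport, the optimizers of a problem over Lipschitz functions are often regular enough to give $n^{-2/d}$.

In this work, we show that an arbitrarily small fixed gap between the Lipschitz constants of teacher and student makes the bounds tight, provided there are at least three classes. Our contributions are the following.

1. For $K\ge3$ classes, we prove lower bounds matching the sampling, reconstruction and Wasserstein terms (Theorem 3.1). They apply to learners with unlimited queries, gradients and generated samples. The sampling term needs only ambient dimension $D=d+1$.
2. For $K\ge3$, we show that no smooth decoder of rank $d$, not even a linear one, can save more than half a dimension (Theorem 3.3).
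3. For $K=2$, we improve the upper bound and show that the improvement is nearly optimal in high ambient dimension (Theorem 3.4).

The table shows the resulting minimax rates for a fixed gap, $d\ge5$, $D\ge 2d+3+\log_2n$, and no Wasserstein guarantee. Logarithms are suppressed in the last column.

| Decoders | $K\ge3$ | $K=2$ |
|---|---|---|
| Lipschitz | $n^{-1/d}+\epsilon$ | $n^{-1/d}+\epsilon^2$ |
| Affine | between $n^{-1/(d-1/2)}+\epsilon$ and $n^{-1/d}+\epsilon$ | $n^{-2/d}+\epsilon^2$ |

## 2 Related Work

**Using a known teacher.** Ben-David and Ben-David (2011) studied learning when the labeling is known and the input distribution is not. Boix-Adserà (2024) developed this into a theory of agnostic distillation. These are the closest precedents for our model. Their lower bounds concern binary labels and combinatorial hypothesis classes. We use the same standard device of hiding independent choices in unobserved inputs. Our task is to make those choices costly for the full class of Lipschitz students, under a smooth convex loss and a teacher that is almost a student.

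**Using entropy bounds.** The rate $n^{-1/d}$ is sharp for uniform convergence over Lipschitz functions (Dudley, 1969; Weed and Bach, 2019). This does not give a lower bound on excess risk. For squared loss and entropy exponent $p>2$, Rakhlin et al. (2017) obtain the rates $n^{-1/p}$ under misspecification and $n^{-2/(p+2)}$ without it. Their lower bounds hide information in the regression function. Here that function is given to the learner.

**Using the regularity of optimizers.** Manole and Niles-Weed (2024) and Hundrieser et al. (2024) obtain rates $n^{-2/d}$ in optimal transport from the regularity of scalar potentials. Our two-class upper bound is in this spirit. Its midpoint argument is a quantitative relative of the non-crossing of transport rays and of Minty's parametrization (see McCann et al., 2012). Ciosmak (2019) studies linear optimization over vector-valued $1$-Lipschitz maps, the deterministic problem underlying our multiclass construction.

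## 3 Limits of Teacher Guided Training

We define the problem in Section 3.1 and outline the construction in Section 3.2. Sections 3.3 and 3.4 state the results, which are proved in Appendix A.

### 3.1 Problem setup

All norms are Euclidean. Logits lie in $V=\{v\in\mathbb R^K:\sum_i v_i=0\}$. This loses nothing, since projection onto $V$ preserves the softmax $p(v)$ and does not increase Lipschitz constants. Fix $\kappa\in(0,1]$, $\epsilon\in[0,1]$, $\eta\in[0,\infty]$ and $n\ge2$.

- **Students.** The class $\mathcal F$ consists of all $1$-Lipschitz maps $\mathbb R^D\to V$.
- **Teacher labeler.** This is a $(1+\kappa)$-Lipschitz map $h:\mathbb R^D\to V$ with $|h|\le2$.
- **Teacher generator.** This is a $10$-Lipschitz decoder $\mathsf{Dec}:[0,1]^d\to\mathbb R^D$ and a distribution $\tilde\mu$ on its range.

A data distribution $\mu$ is *admissible* if $W_1(\mu,\tilde\mu)\le\eta$ and $\mu$ is supported on
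$$\mathcal X=\{x:\operatorname{dist}(x,\mathsf{Dec}([0,1]^d))\le\epsilon\}.$$
The support condition says that some encoder has reconstruction error at most $\epsilon$. Setting $\eta=\infty$ drops the Wasserstein guarantee.

The loss and risk are
$$\ell(v,w)=\mathrm{KL}(p(w)\,\|\,p(v)),\qquad R_\mu(f)=\mathbb E_\mu\,\ell(f(X),h(X)).$$
A learner knows $h$, $\mathsf{Dec}$, $\tilde\mu$ and all parameters. It receives $n$ independent draws from $\mu$ and returns a possibly random $\hat f\in\mathcal F$. Its best possible guarantee is
$$\mathcal E_n(h,\mathsf{Dec},\tilde\mu)=\inf_{\hat f}\ \sup_{\mu\text{ admissible}}\Big[\mathbb E R_\mu(\hat f)-\inf_{f\in\mathcal F}R_\mu(f)\Big].$$
We write $\mathcal E_n$ for the supremum over teachers and generators. As usual, the hard instance may depend on $n$.

Both random and gradient-based TGT are learners in this sense. Our lower bounds also allow true labels. If labels are drawn from $p(h(X))$, the learner can simulate them, the teacher has no error, and the excess risk above equals the excess cross-entropy on those labels.

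Unless stated otherwise, $c,C>0$ depend only on $d$ and $K$.

### 3.2 Proposed construction

We first give the informal idea. Place two inputs at $-1$ and $1$ on a line, and a third at either $-\delta$ or $\delta$. With three classes, $V$ has two orthogonal directions. Let the teacher reward an increase in one direction from $-1$ to the middle input, and an increase in the other from $1$ to the middle input.

Near the middle, the student would like to be a translate of $x\mapsto(1+x,\,1-x)$. This map has slope $\sqrt2$. A student can therefore nearly attain its value at either candidate position, but not at both. A learner that has not seen the position loses order $\kappa\delta$. There is room for $\delta^{-d}$ parallel copies of this example on a $d$-dimensional Lipschitz surface, which gives $n^{-1/d}$.

On a prescribed smooth surface, one of the $d$ directions is used by the line itself. We recover half of it by putting many uncertain points on each line. The student then resembles a chain hanging under small weights, the funicular polygon of classical statics. Each of $\delta^{-(d-1)}$ chains carries $\delta^{-1/2}$ independent choices.

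### 3.3 Value of the latent space with three or more classes

**Theorem 3.1.** *Let $K\ge3$ and $D\ge d+1$.*

1. *We have $\mathcal E_n\ge c\,\kappa\min\{\kappa,\ \eta,\ n^{-1/d}\}$.*
2. *If also $D\ge1+\log_2n$, then $\mathcal E_n\ge c\,\kappa\min\{\kappa,\ \eta,\ n^{-1/d}+\epsilon\}$. In this case the bound $c\,\kappa\min\{\kappa,\eta,\epsilon\}$ holds even for an affine decoder.*
3. *If $d\ge3$, then $\mathcal E_n\le C\min\{\eta,\ n^{-1/d}+\epsilon\}$.*

Part 3 restates the guarantees of Zaheer et al. as a bound on excess risk. For fixed $\kappa$, part 2 matches it without logarithmic loss. When $\epsilon\le n^{-1/d}$, so does part 1.

An empirical risk minimizer has expected training risk at most $\inf_{\mathcal F}R_\mu$. Hence these lower bounds apply to its expected generalization gap as well.

**Remark 3.2.** The dependence on the capacity gap is also sharp. Under the assumptions of part 2, with $d\ge5$ and $\eta=\infty$, we have
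$$\mathcal E_n\asymp\kappa\min\{\kappa,\ n^{-1/d}+\epsilon\}$$
uniformly in $\kappa$. See Appendix A.2.

Theorem 3.1 chooses an unfavorable decoder. The next result limits what a favorable one could achieve.

**Theorem 3.3.** *Let $K\ge3$, $D\ge d\ge2$ and $\eta=\infty$. Let $\mathsf{Dec}$ be any decoder that is $C^\infty$ with derivative of rank $d$ near some interior point. There is $c'=c'(\mathsf{Dec},K,\kappa)>0$ such that, for every $n$, some teacher satisfies*
$$\mathcal E_n(h,\mathsf{Dec},\tilde\mu)\ge c'\,n^{-1/(d-1/2)}.$$
*This holds even when $\epsilon=0$.*

### 3.4 Faster rates with two classes

Let $\mu_n$ be the empirical distribution. Let $\nu$ be the law of a decoded uniform code plus an independent uniform perturbation in the ball of radius $\epsilon$. Its support is $\mathcal X$. Consider the TGT objective with unlimited generated inputs of small total weight:
$$\hat f\in\arg\min_{f\in\mathcal F}\ R_{\mu_n}(f)+\tfrac1nR_\nu(f).\tag{1}$$

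**Theorem 3.4.** *Let $K=2$ and $\eta=\infty$. For every $D$, the expected excess risk of (1) is at most*

1. *$C\big((\log n/n)^{1/d}+\epsilon^2\big)$, if $d\ge3$;*
2. *$C\big((\log n/n)^{2/d}+\epsilon^2\big)$, if $d\ge5$ and the decoder is affine.*

*Conversely, let $d\ge2$ and $D\ge2d+3+\log_2n$. For some $c'=c'(d,\kappa)>0$,*
$$\mathcal E_n\ge c'\big(n^{-1/d}/\log^2n+\epsilon^2\big),$$
*and the supremum restricted to affine decoders is at least $c'(n^{-2/d}+\epsilon^2)$.*

The generated term in (1) ensures that the student cannot be improved at one input without being harmed at another. With two classes, such students are controlled at accuracy $\gamma$ by the number of $\sqrt\gamma$-separated *midpoints* of $\mathcal X$. The square root explains the term $\epsilon^2$. The midpoints of the decoder's range have dimension at most $2d$ in general, and at most $d$ for an affine decoder.

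## 4 Conclusion and Future Directions

With a fixed capacity gap and at least three classes, the three terms in the TGT bounds are necessary in the regime of Theorem 3.1. No search strategy can improve them. With two classes, reconstruction error matters only quadratically.

We have not determined whether smooth decoders attain the half-dimension saving that Theorem 3.3 leaves possible. The exact dependence on $\epsilon$ in small ambient dimension and the logarithms in Theorem 3.4 also remain open.

## A Deferred proofs from Section 3

The lower bounds use Lemma B.1, which constructs a teacher that pulls the student in prescribed directions. A set is *$t$-separated* if its distinct points are at distance at least $t$.

### A.1 A general lower bound

Fix an integer $m\ge1$ and numbers $a>0$ and $r\in(0,1]$. Put
$$\lambda=\frac1{2m},\qquad\delta=a\lambda^2.$$
Let $Z$ be a finite $5\delta$-separated subset of a Euclidean space, with $m|Z|\ge n$. Suppose $\Psi:Z\times[0,1]\to\mathbb R^D$ satisfies
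$$|\Psi(z,s)-\Psi(z,s')|\le r|s-s'|,\tag{2}$$
$$|\Psi(z,s)-\Psi(z',s')|^2\ge r^2\Big[(s-s')^2-a^2(s-s')^4+\tfrac14|z-z'|^2\Big].\tag{3}$$
For $z\in Z$ and $0\le k\le2m$, define the *heights*
$$s_{z,k}=\begin{cases}k\lambda,&k\text{ even},\\ k\lambda+\sigma_{z,k}\,a\lambda,&k\text{ odd},\end{cases}\qquad\sigma_{z,k}\in\{-1,1\}.$$
Let $\mu_\sigma$ be uniform on the points $\Psi(z,s_{z,k})$. The points with a common $z$ form a *chain*.

**Proposition A.1.** *Let $K\ge3$. There are $c_0,c>0$, depending only on $K$, with the following property. If $a\le c_0\kappa$, there is a teacher, independent of $\sigma$, for which every learner has expected excess risk at least $c\kappa r^2\delta$ on some $\mu_\sigma$.*

*Proof.* We take $c_0\le10^{-5}$.

**Step 1: the teacher.** Choose orthonormal $e_1,e_2\in V$. Set
$$u(s)=e_1\cos s+e_2\sin s,\qquad u_k=u(k\lambda),\qquad T_k=k\lambda(1+\lambda-k\lambda).$$
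For $0\le k\le 2m+1$ we have $0\le T_k\le1$, and $T_0=T_{2m+1}=0$. Let $P:[0,1]\to V$ be the polygon with $P(0)=0$ and velocity $u_k$ on $((k-1)\lambda,k\lambda)$. Define
$$F_k=\frac{T_ku_k-T_{k+1}u_{k+1}}{\lambda},\qquad 0\le k\le 2m.$$
Up to sign, these are difference quotients of $s(1+\lambda-s)u(s)$. Thus $|F_k|$ and $|F_{k+1}-F_k|/\lambda$ are bounded by an absolute constant.

On the union of the supports of all $\mu_\sigma$, put
$$f_0(\Psi(z,s))=rP(s),\qquad F(\Psi(z,s))=rF_k\quad\text{when }|s-k\lambda|\le a\lambda.$$
By (3), $f_0$ has Lipschitz constant at most $(1-a^2)^{-1/2}\le1+\kappa/2$. Heights with indices $k\ne k'$ differ by at least $|k-k'|\lambda/2$. So $F$ is bounded and Lipschitz with absolute constants. Lemma B.1 now gives a teacher and $\tau=c_1\kappa$.

For $f\in\mathcal F$, each curve $\phi_z(s)=f(\Psi(z,s))/r$ is $1$-Lipschitz by (2). Define
$$S_\sigma(f)=\frac1{|Z|}\sum_{z}\sum_{k=1}^{2m}T_k\Big[s_{z,k}-s_{z,k-1}-\big\langle u_k,\phi_z(s_{z,k})-\phi_z(s_{z,k-1})\big\rangle\Big].$$
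Every bracket is nonnegative. Summation by parts and $(2m+1)\lambda=1+\lambda$ give
$$\mathbb E_{\mu_\sigma}\langle F,g-f\rangle=\frac{r^2}{1+\lambda}\big(S_\sigma(f)-S_\sigma(g)\big).\tag{4}$$

**Step 2: every learner has large $S_\sigma$.** Draw the signs independently and uniformly. Fix $z$ and an odd $k$. The sample misses the index $(z,k)$ with probability at least
$$1-\frac n{(2m+1)|Z|}\ge\frac12.$$
Conditionally on this event, $\sigma_{z,k}$ is uniform and independent of $\hat f$.

For $f=\hat f$, put $w=\phi_z(k\lambda+a\lambda)-\phi_z(k\lambda-a\lambda)$, so that $|w|\le2a\lambda$. If $\sigma_{z,k}=1$, bracket $k$ is at least $2a\lambda-\langle u_k,w\rangle$. If $\sigma_{z,k}=-1$, bracket $k+1$ is at least $2a\lambda-\langle u_{k+1},w\rangle$. Averaged over the sign, these two terms therefore contribute at least
$$a\lambda\big(T_k+T_{k+1}-|T_ku_k+T_{k+1}u_{k+1}|\big)\ \ge\ a\lambda\,\frac{T_kT_{k+1}(1-\cos\lambda)}{T_k+T_{k+1}}\ \ge\ \frac{a\lambda^3}{5}\min\{T_k,T_{k+1}\}.$$
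Here we used $1-\cos t\ge 2t^2/5$ on $[0,1]$.

The last minimum is at least $k\lambda(1-k\lambda)$. By concavity, the sum of these numbers over odd $k$ is at least $m\int_0^1s(1-s)\,ds=m/6$. Consequently,
$$\mathbb E\,S_\sigma(\hat f)\ge\frac12\cdot\frac{a\lambda^3}5\cdot\frac m6=\frac\delta{120}.\tag{5}$$

**Step 3: a student that knows $\sigma$ has small $S_\sigma$.** Put $Q(k\lambda)=P(k\lambda)$ for even $k$. For odd $k$, put
$$Q(k\lambda\pm a\lambda)=P(k\lambda)\pm a\lambda\,\frac{u_k+u_{k+1}}{1+\cos\lambda}.$$
Relative to either $u_k$ or $u_{k+1}$, the last fraction has parallel component $1$ and perpendicular component of length $\tan(\lambda/2)\le\lambda$. Hence $|Q-P|\le\delta$ at all possible heights. Moreover, on every chain,
$$Q(s_{z,k})-Q(s_{z,k-1})=(s_{z,k}-s_{z,k-1})u_k+v_{z,k},\qquad v_{z,k}\perp u_k,\quad|v_{z,k}|\le\delta.\tag{6}$$

Set $\theta=257a\delta$. On the support of $\mu_\sigma$, define
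$$g_\sigma(\Psi(z,s))=r(1-\theta)Q(s).$$
We check that this map is $1$-Lipschitz. Consider two support points with heights $s\le s'$, and let $L=s'-s$.

*Case 1: the heights are not the two alternatives of one odd index.* Then they occur together on a chain for some choice of signs. Interpolate $Q$ linearly along that chain. By (6), its velocity at height $t$ has norm at most $1+a\delta$ and makes an angle of at most $2\lambda$ with $u(t)$.

If $L<16\lambda$, this gives
$$(1-\theta)|Q(s')-Q(s)|\le L(1-256a^2\lambda^2)\le L(1-a^2L^2).$$

Suppose $L\ge16\lambda$, and fix a unit vector $e$. On at least one of the two outer quarters of $[s,s']$, the angle between $e$ and $u(t)$ is everywhere at least $L/4$. On that quarter, the angle between $e$ and the velocity is at least $L/8$. Integrating and maximizing over $e$ gives
$$|Q(s')-Q(s)|\le(1+a\delta)L(1-L^2/640).$$
Again $(1-\theta)|Q(s')-Q(s)|\le L(1-a^2L^2)$. In both subcases, (3) gives the Lipschitz inequality.

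*Case 2: the heights are $k\lambda\pm a\lambda$.* The points then lie on different chains, so $|z-z'|\ge5\delta$. Since $L=2a\lambda$, we have $a^2L^4\le\delta^2$, and
$$|Q(s')-Q(s)|^2\le L^2+4\delta^2\le L^2-a^2L^4+\tfrac14|z-z'|^2.$$
So (3) applies again.

Kirszbraun's theorem extends $g_\sigma$ to a member of $\mathcal F$. By (6), $S_\sigma(g_\sigma)\le\theta$. On the support of $\mu_\sigma$, we also have $|g_\sigma-f_0|\le r(\delta+2\theta)\le2r\delta$.

**Step 4: conclusion.** Lemma B.1, (4) and (5) yield
$$\mathbb E\big[R_{\mu_\sigma}(\hat f)-R_{\mu_\sigma}(g_\sigma)\big]\ge\frac{\tau r^2\delta}{1+\lambda}\Big(\frac1{120}-257a\Big)-4r^2\delta^2.$$
Since $\delta\le a\le c_0\kappa$, this is at least $c\kappa r^2\delta$ when $c_0$ is small enough. ∎

### A.2 Proof of Theorem 3.1 and Remark 3.2

For the lower bounds, take $m=r=1$ and $\Psi(z,s)=(z,s)$. Conditions (2) and (3) hold, and $\delta=a/4$. The possible heights are $0$, $(1\pm a)/2$ and $1$. We may assume $\eta>0$.

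**Part 1.** Let $Z\subset[0,1]^d$ be the regular grid with $\lceil n^{1/d}\rceil$ points per side, including the endpoints. Its spacing is at least $n^{-1/d}$. Take
$$a=\min\{c_0\kappa,\ \eta,\ n^{-1/d}/2\}.$$
Then $Z$ is $5\delta$-separated and $|Z|\ge n$.

To construct the decoder, draw a path in the $(z_1,s)$-plane as follows.

- Run along $s=0$ from $z_1=0$ to $z_1=5/4$, then climb to height $(1-a)/2$.
- Return to $z_1=-1/4$ along a square wave. Its vertical strokes join the heights $(1\pm a)/2$ at the grid values of $z_1$.
- Climb to $s=1$ and run to $z_1=1$.

The strokes have total length at most $1$, so the path has length less than $10$. Traverse it at constant speed with the first latent coordinate, and copy the other latent coordinates to $z_2,\dots,z_d$. This is a $10$-Lipschitz decoder into $\mathbb R^{d+1}\subseteq\mathbb R^D$ whose range contains every possible data point.

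Let $\tilde\mu$ be $\mu_\sigma$ with all signs positive. Then $W_1(\mu_\sigma,\tilde\mu)\le a\le\eta$ for every $\sigma$. All $\mu_\sigma$ are admissible, and Proposition A.1 proves part 1.

**Part 2.** Assume $\epsilon>0$ and put $b=\min\{\epsilon,\eta\}/2$. Let $Z$ be a maximal $b/2$-separated subset of the ball of radius $b$ about the origin in $\mathbb R^{D-1}$. Comparing volumes gives $|Z|\ge2^{D-1}\ge n$. Take $a=\min\{c_0\kappa,b/3\}$, so that $5\delta\le b/2$.

Let the decoder be an affine isometry that has $\{0\}\times[0,1]$ as an edge of its range. Let $\tilde\mu$ be uniform on the points of that edge at heights $0,\frac12,1$. Every data point is within $b\le\epsilon$ of the edge, and $W_1(\mu_\sigma,\tilde\mu)\le b+a/2\le\eta$.

Proposition A.1 gives the lower bound $c\kappa\min\{\kappa,\eta,\epsilon\}$. Taking the larger of this and part 1 proves part 2.

**Part 3.** Consider a student whose risk, under some distribution on $\mathcal X$, is at most that of the zero map. It has bounded loss at some point of $\mathcal X$, and hence bounded logits there. Since $\mathcal X$ has bounded diameter, it satisfies $|f|\le C$ on $\mathcal X$. We may restrict all minimizations to students with this bound. For them, $x\mapsto\ell(f(x),h(x))$ is $C$-Lipschitz on $\mathcal X$.

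For any distribution $\mu'$ on $\mathcal X$, a minimizer of $R_{\mu'}$ therefore has excess risk at most $CW_1(\mu,\mu')$. The choice $\mu'=\tilde\mu$ gives $C\eta$. For $\mu'=\mu_n$, encode each input by a code of a nearest decoded point. Fact B.2 then gives $\mathbb EW_1(\mu,\mu_n)\le2\epsilon+Cn^{-1/d}$. This proves part 3.

**Remark 3.2.** On bounded subsets of $V\times V$, we have $\ell(v,w)\asymp|v-w|^2$ and $|\nabla\ell(v,w)|\le C|v-w|$. Thus $\sqrt\ell$ is Lipschitz there. For the bounded students above, Minkowski's inequality gives
$$\big|\sqrt{R_\mu(f)}-\sqrt{R_{\mu_n}(f)}\big|\le CW_2(\mu,\mu_n).$$
The student $h/(1+\kappa)$ has risk at most $C\kappa^2$. It follows that the empirical minimizer has excess risk at most $C(\kappa W_2+W_2^2)$.

Put $t=n^{-1/d}+\epsilon$. By Fact B.2, this excess risk has expectation at most $C(\kappa t+t^2)$. Use the empirical minimizer if $t\le\kappa$, and $h/(1+\kappa)$ otherwise. The resulting bound $C\kappa\min\{\kappa,t\}$ matches part 2. ∎

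### A.3 Proof of Theorem 3.3

The decoder's range contains a smooth embedded $d$-dimensional patch. Choose a hypersurface in this patch, with coordinates $z$ that are orthonormal at $z=0$. Let $\Psi_0(z,s)$ be the point reached by following its unit normal geodesic for time $s$.

By the Gauss lemma, the metric in these coordinates is $ds^2+G_{z,s}(dz,dz)$. Near the origin, $G_{z,s}\succeq I/2$. Two points sufficiently near the origin are joined by a geodesic inside this chart, and its length $L$ satisfies
$$L^2\ge(s-s')^2+\tfrac12|z-z'|^2.$$
These geodesics have bounded curvature in $\mathbb R^D$. Their squared chord length is therefore at least $L^2-AL^4$, where $A$ depends on the patch. The function $t\mapsto t-At^2$ is increasing near zero. On a smaller neighborhood we conclude that
$$|\Psi_0(z,s)-\Psi_0(z',s')|^2\ge(s-s')^2-2A(s-s')^4+\tfrac14|z-z'|^2.$$

Take $a=c_0\kappa$ and $\Psi(z,s)=\Psi_0(rz,rs)$ on $[0,1]^{d-1}\times[0,1]$. Choose $r\le1$ small enough to stay in this neighborhood and to have $2Ar^2\le a^2$. Then (2) and (3) hold, and $r$ does not depend on $n$.

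Let $m=\lceil n^{1/(2d-1)}\rceil$, and let $Z\subset[0,1]^{d-1}$ be the grid of spacing $m^{-2}\ge5\delta$. Then $m|Z|\ge m^{2d-1}\ge n$ and
$$\delta=\frac a{4m^2}\ge\frac a{16}\,n^{-2/(2d-1)}.$$
Proposition A.1 completes the proof. ∎

### A.4 Proof of the upper bounds in Theorem 3.4

Identify $V$ isometrically with $\mathbb R$. The function $\ell(\cdot,w)$ is strictly convex, has minimum $0$ at $w$, and has second derivative at most $1$.

Call $f\in\mathcal F$ *undominated* if no student has loss at most that of $f$ throughout $\mathcal X$ and strictly smaller loss at some point of $\mathcal X$. Clipping shows that undominated students satisfy $|f|\le2$ on $\mathcal X$. By clipping and Arzelà–Ascoli, (1) has a minimizer. Every minimizer is undominated, because the losses are continuous and $\nu$ has full support.

**Lemma A.2.** *Let $f$ be undominated, and let $x\in\mathcal X$ satisfy $f(x)<h(x)$. Then some $y\in\mathcal X$ satisfies*
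$$f(x)-f(y)=|x-y|\ge h(x)-f(x).$$

*Proof.* The compact sets $A_s=\{y\in\mathcal X:f(y)+|x-y|\le f(x)+s\}$ decrease to $A_0$ as $s\downarrow0$. Suppose $h>f$ throughout $A_0$. Then $h-f\ge s$ on $A_s$ for some $s>0$. Consider the student
$$g=\max\{f,\ f(x)+s-|\cdot-x|\}.$$
It equals $f$ on $\mathcal X\setminus A_s$, satisfies $f\le g\le f+s\le h$ on $A_s$, and has $g(x)>f(x)$. This contradicts the assumption on $f$.

Hence some $y\in A_0$ has $h(y)\le f(y)$. For this point, $f(x)-f(y)=|x-y|$, and
$$h(x)-f(x)\le h(x)-h(y)-|x-y|\le\kappa|x-y|.\qquad∎$$

Let $\mathcal G=\{(h-f)_+^2:f\text{ undominated}\}$. These functions map $\mathcal X$ into $[0,16]$.

**Lemma A.3.** *If $\mathcal G$ $\gamma$-shatters $N$ points, then $(\mathcal X+\mathcal X)/2$ contains $N$ points that are $\sqrt\gamma$-separated.*

*Proof.* Let $x_1,\dots,x_N$ be shattered at levels $t_1,\dots,t_N$. These levels are necessarily nonnegative. For each $j$, choose an undominated $f_j$ such that
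$$f_j(x_j)\le h(x_j)-\sqrt{t_j+\gamma},\qquad f_j(x_k)\ge h(x_k)-\sqrt{t_k}\quad(k\ne j).$$
Apply Lemma A.2 to $f_j$ at $x_j$, obtaining $y_j$. Put $\rho_j=|x_j-y_j|\ge\sqrt{t_j+\gamma}$. For $k\ne j$, the Lipschitz condition gives
$$|x_k-y_j|-\rho_j\ge f_j(x_k)-f_j(x_j)\ge h(x_k)-h(x_j)+\sqrt{t_j+\gamma}-\sqrt{t_k}.$$
Add the same inequality with $j$ and $k$ exchanged. Since $\sqrt{t_j+\gamma}-\sqrt{t_j}\ge\gamma/(2\rho_j)$, we obtain
$$|x_k-y_j|+|x_j-y_k|\ge\rho_j+\rho_k+\frac{2\gamma}{\rho_j+\rho_k}.\tag{7}$$

Put $m_j=(x_j+y_j)/2$ and $v=(x_j-y_j+x_k-y_k)/2$. The two vectors on the left of (7) are $v\pm(m_j-m_k)$. By the parallelogram law, the square of the left side is at most
$$4|v|^2+4|m_j-m_k|^2\le(\rho_j+\rho_k)^2+4|m_j-m_k|^2.$$
The square of the right side is at least $(\rho_j+\rho_k)^2+4\gamma$. Thus $|m_j-m_k|^2\ge\gamma$. ∎

The midpoint set lies within distance $\epsilon$ of a $10$-Lipschitz image of $[0,1]^q$. Here $q=2d$ in general, and $q=d$ for an affine decoder. In both cases of the theorem, $q>4$. Lemma A.3 gives
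$$\operatorname{fat}_\gamma(\mathcal G)\le C\gamma^{-q/2}\qquad\text{for }\gamma\ge9\epsilon^2.$$

Put $\gamma_0=C\big(\epsilon^2+(\log n/n)^{2/q}\big)$. We may assume $\gamma_0<16$, since the losses are bounded. By Fact B.3, the empirical Rademacher complexity of $\mathcal G$ is at most
$$C\gamma_0+\frac C{\sqrt n}\int_{\gamma_0}^{16}\gamma^{-q/4}\sqrt{\log(32/\gamma)}\,d\gamma\le C\gamma_0.$$
Reversing signs gives the same bound for the functions $(f-h)_+^2$.

For fixed $x$, the maps $\psi_x^\pm(t)=\ell(h(x)\mp\sqrt t,h(x))$ are $\frac12$-Lipschitz, and
$$\ell(f(x),h(x))=\psi_x^+\big((h-f)_+^2(x)\big)+\psi_x^-\big((f-h)_+^2(x)\big).$$
Symmetrization and contraction therefore give
$$\mathbb E\sup_{f\text{ undominated}}\big(R_\mu(f)-R_{\mu_n}(f)\big)\le C\gamma_0.$$
Finally, fix any comparator $g$, clipped to $[-2,2]$. By (1), $R_{\mu_n}(\hat f)\le R_{\mu_n}(g)+C/n$. Taking expectations yields $\mathbb ER_\mu(\hat f)\le R_\mu(g)+C\gamma_0$. ∎

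### A.5 Proof of the lower bounds in Theorem 3.4

Let $\tau$ be given by Lemma B.1 with $K=B=2$. In this subsection, constants may also depend on $\kappa$.

**Lemma A.4.** *Let $0<\rho\le1$ and $0<\alpha\le\tau\rho/2$. Let $J$ be a finite set of at least $4n$ indices, partitioned into couples. Suppose points $x_j,y_j$ satisfy $|x_j-y_j|=\rho$ and, for $j\ne k$,*
$$|x_j-x_k|\ge\alpha,\qquad|y_j-y_k|\ge\alpha,\qquad|x_j-y_k|\ge\rho+\alpha.$$
*Suppose the last inequality is an equality whenever $\{j,k\}$ is a couple. Then, for some teacher, every learner has expected excess risk at least $\tau\rho\alpha/8$ on some distribution supported on these points.*

*Proof.* Apply Lemma B.1 with $(f_0,F)=(\rho,\rho)$ at each $x_j$ and $(f_0,F)=(0,-\rho)$ at each $y_j$. Orient each couple independently at random. To draw an input, choose a uniform couple, with orientation $(j,k)$, and return $x_j$ or $y_k$ with equal probability.

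For any student, $f(x_j)-f(y_k)-\rho\le\alpha$. The sum of this quantity over the two orientations is at most $0$, because $f(x_i)-f(y_i)\le\rho$ for every $i$. A given couple is unobserved with probability at least $1/2$. For the learner's output, the quantity therefore has expectation at most $\alpha/2$.

For every oriented couple $(j,k)$, let $g=f_0+\alpha/2$ at $x_j,y_j$, and let $g=f_0-\alpha/2$ at $x_k,y_k$. The distance assumptions make $g$ $1$-Lipschitz, so it extends to a student. For $g$, the quantity equals $\alpha$. Lemma B.1 bounds the average excess risk below by
$$\frac{\tau\rho\alpha}4-\frac{\alpha^2}4\ge\frac{\tau\rho\alpha}8.\qquad∎$$

**Affine decoders.** Take $2n$ points that are $5\rho$-separated, and orthonormal vectors $e,e'$. At each of these points $w$, form a couple by setting
$$y_j=w,\qquad y_k=w+\sqrt\tau\rho\,e',\qquad x_j=y_j+\rho e,\qquad x_k=y_k+\rho e.$$
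Lemma A.4 applies with $\alpha=\rho(\sqrt{1+\tau}-1)\in[\tau\rho/3,\tau\rho/2]$. It gives the lower bound $c\rho^2$.

This configuration fits in an isometric copy of $[0,1]^d$ with $\rho=cn^{-1/d}$. For $\epsilon>0$, it also fits in the ball of radius $\epsilon$ around any decoded point, with $\rho=\epsilon/20$. Indeed, the concentric ball of radius $\epsilon/2$ contains at least $2^D\ge2n$ points that are $\epsilon/4$-separated. The larger of the two bounds is at least $c(n^{-2/d}+\epsilon^2)$.

**Lipschitz decoders.** It remains to prove the term $n^{-1/d}/\log^2n$. We use digit reversal, as in the classical van der Corput and Hammersley point sets.

Let $m=\max\{2,\lceil\log_2(4n)/d\rceil\}$, so that $md+1\le D$. Let $\beta=c/m$ for a small constant $c$. For $b=(b_1,\dots,b_m)\in(\{-1,1\}^d)^m$, define points in $\mathbb R^{md+1}$ by
$$x_b=\Big(\big(\beta2^{-i}b_i\big)_{i=1}^m,\ \tfrac12\Big),\qquad y_b=\Big(\big(\beta2^{-(m+1-i)}b_i\big)_{i=1}^m,\ 0\Big).$$
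The distance $\rho=|x_b-y_b|\in[\frac12,1]$ does not depend on $b$. Expanding the square gives
$$|x_b-y_{b'}|^2=\rho^2+2\beta^22^{-m}\operatorname{Ham}(b,b'),$$
where $\operatorname{Ham}$ is the Hamming distance on the $md$ signs.

Couple strings that differ only in their first sign, and put
$$\alpha=\sqrt{\rho^2+2\beta^22^{-m}}-\rho\asymp\beta^22^{-m}.$$
Distinct points $x_b$, and distinct points $y_b$, are at least $2\beta2^{-m}\ge\alpha$ apart. For small $c$ we have $\alpha\le\tau\rho/2$. Lemma A.4 gives a lower bound of order $2^{-m}/m^2$, which is at least a constant times $n^{-1/d}/\log^2n$.

We finish by constructing a decoder whose range contains these points. Let $\theta=(1-1/m)/2$ and $z_b=\sum_i\theta^ib_i\in[-1,1]^d$. If $b$ and $b'$ first differ in block $i$, then
$$|z_b-z_{b'}|\ge2\theta^i\,\frac{1-2\theta}{1-\theta}\ge\frac{2^{-i}}{2m},\qquad|x_b-x_{b'}|\le3\beta\sqrt d\,2^{-i}.$$
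The first estimate uses $(1-1/m)^m\ge1/4$. Thus $z_b\mapsto x_b$ is $1$-Lipschitz when $c\le1/(6\sqrt d)$. Reversing the order of the blocks gives codes with the same property for the points $y_b$.

Shrink both code sets by a factor of $6$ and place them in opposite corner cubes of side $1/3$ in $[0,1]^d$. Codes from different sets are at least $1/3$ apart, while all their images are within distance $1$ of one another. The combined map is therefore $6$-Lipschitz. Kirszbraun's theorem extends it to a decoder. ∎

## B Toolbox

We use Kirszbraun's theorem in its usual form: a Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant.

**Lemma B.1.** *Let $A\subset\mathbb R^D$ be finite. Let $f_0:A\to V$ be $(1+\kappa/2)$-Lipschitz with $|f_0|\le1$. Let $F:A\to V$ be $B$-Lipschitz with $|F|\le B$. There are $c_1=c_1(K,B)\in(0,1]$ and a teacher $h$ such that, with $\tau=c_1\kappa$,*
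$$R_\mu(f)-R_\mu(g)\ge\tau\,\mathbb E_\mu\langle F,g-f\rangle-\mathbb E_\mu|g-f_0|^2$$
*for every distribution $\mu$ on $A$ and all $f,g\in\mathcal F$.*

*Proof.* Softmax is a diffeomorphism from $V$ onto the open simplex. For some $w_0=w_0(K)>0$, the map
$$\Phi(v,w)=p^{-1}(p(v)+w)-v$$
is therefore smooth on a neighborhood of $\{(v,w)\in V^2:|v|\le1,\ |w|\le w_0\}$. Since $\Phi(v,0)=0$, on this set we have
$$|\Phi|+\|\partial_v\Phi\|\le C|w|,\qquad\|\partial_w\Phi\|\le C.$$
Define $h=f_0+\Phi(f_0,\tau F)$ on $A$. For small $c_1$, it is $(1+\kappa)$-Lipschitz and bounded by $2$. Extend it by Kirszbraun's theorem and project its values onto the ball of radius $2$.

On $A$, the gradient of $\ell(\cdot,h)$ at $f_0$ is $p(f_0)-p(h)=-\tau F$. The Hessian lies between $0$ and the identity. Hence, pointwise,
$$\ell(f,h)\ge\ell(f_0,h)-\tau\langle F,f-f_0\rangle,$$
$$\ell(g,h)\le\ell(f_0,h)-\tau\langle F,g-f_0\rangle+|g-f_0|^2.$$
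Subtract and integrate. ∎

**Fact B.2** (Dudley, 1969; Fournier and Guillin, 2015). *For any distribution $\pi$ on $[0,1]^d$, its empirical distribution $\pi_n$ satisfies $\mathbb EW_1(\pi,\pi_n)\le C_dn^{-1/d}$ if $d\ge3$, and $\mathbb EW_2^2(\pi,\pi_n)\le C_dn^{-2/d}$ if $d\ge5$.*

A class $\mathcal G$ *$\gamma$-shatters* $x_1,\dots,x_N$ if there are levels $t_j$ with the following property. For every $I\subseteq\{1,\dots,N\}$, some $g\in\mathcal G$ has $g(x_j)\ge t_j+\gamma$ for $j\in I$ and $g(x_j)\le t_j$ for $j\notin I$. The largest such $N$ is $\operatorname{fat}_\gamma(\mathcal G)$.

**Fact B.3** (Mendelson and Vershynin, 2003; Dudley's entropy integral). *There are absolute constants $c,C$ with the following property. If $\mathcal G$ is bounded by $1$, then for every probability measure $\pi$ and $0<\gamma<1$, its covering numbers satisfy*
$$\log\mathcal N(\gamma,\mathcal G,L^2(\pi))\le C\operatorname{fat}_{c\gamma}(\mathcal G)\log(2/\gamma).$$
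*Consequently, for every $\gamma_0\in(0,1)$, its empirical Rademacher complexity on $n$ points is at most*
$$C\gamma_0+\frac C{\sqrt n}\int_{\gamma_0}^1\sqrt{\operatorname{fat}_{c\gamma}(\mathcal G)\log(2/\gamma)}\,d\gamma.$$
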